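# All-or-Nothing Training Sequences

Claude

*Autonomous unpublished manuscript*

## I. Introduction

Inductive inference is a setting in which one can prove that earlier learning helps with later learning. Angluin, Gasarch and Smith [2] did so by constructing sequences of concepts that a machine can master in order, but cannot master if a concept is skipped. Their work leaves open how much a learner who has skipped a concept can still get from the others, and whether many such learners can make up for one another's gaps. We show that incomplete training can be worth nothing at all, to any number of learners, while complete training lets one learner infer every recursive function.

An *inductive inference machine* (IIM) reads the values of a recursive function $f$ and conjectures programs. It *identifies* $f$ if its conjectures converge to a program for $f$ [11]. A *team* succeeds when at least one of its members does [21]. A set of tuples $\langle f_1,\dots,f_n\rangle$ is in $\mathrm{S}^n\mathrm{EX}$ if one machine identifies each $f_i$ whenever it is first given a *preamble* of programs for $f_1,\dots,f_{i-1}$.

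The main theorem of [2], its Theorem 3, gives a set in $\mathrm{S}^n\mathrm{EX}$ whose last function cannot be learned by a single machine with an incomplete preamble. Every recursive function occurs as a last function in that set. Incomplete preambles are nevertheless very useful there: two machines that divide the preamble between them learn everything. Theorem 5 of [2] uses a different set to defeat teams of $n-1$ machines. Its last functions form a class that a larger team learns with no preamble at all.

We construct, for each $n\ge2$, a set $S\in\mathrm{S}^n\mathrm{EX}$ with the following properties at every position $i\ge2$.

1. Every recursive function occurs as $f_i$.
2. Let $L_1,\dots,L_t$ be any finite team in which each member lacks a program for at least one of $f_1,\dots,f_{i-1}$. Then there are IIMs $N_1,\dots,N_t$, using no preamble, that do as well member by member. That is, for every recursive $f$ there are a tuple in $S$ with $f_i=f$, and programs for its other entries, on which each $L_p$ identifies $f$ only if $N_p$ does.

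Thus a class of targets can be learned by $t$ partly trained machines exactly when it can be learned by $t$ untrained ones. This is best possible, since a machine can always ignore its preamble.

Our main theorem, Theorem 8, is more general. One may prescribe which teams are to learn everything, and all other teams gain nothing. The theorem determines exactly which prescriptions can be met. From the same construction we characterize all dependency structures for teams (Theorem 10), including the acyclic dependencies proposed in [2, Section VIII]. We also show that the learner for our last function cannot have a recursive bound on its mind changes when $n\ge3$ (Theorem 11), find the optimal constants asked for in [2, Section V] (Theorem 12), and extend the impossibility results to learning with anomalies (Theorem 14).

The closest later work that we know concerns learning from the graphs of related functions. Kinber, Smith, Velauthapillai and Wiehagen [16] studied learning several functions in parallel. Case, Jain, Ott, Sharma and Stephan [6] showed that context can help robustly, that is, without self-referential coding. Our sets do use coding, and we make no claim of robustness. Teams with various success rules are compared in [1,19,21], but there all members receive the same information. Prescribing which coalitions succeed is an idea from secret sharing [14], and defining "gains nothing" by simulation follows zero knowledge [12]. Sources for the proof techniques are given where they are used.

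## II. Definitions, Notation, Conventions and Examples

Let $\varphi_0,\varphi_1,\dots$ be an acceptable programming system, $\mathcal R$ the class of total recursive functions, and $[n]=\{1,\dots,n\}$. Finite objects are identified with their codes. The constant function with value $x$ is $c_x$, and $\kappa(x)$ is a program for it, computed from $x$. For an indexed family $e$, we write $e|B$ for the subfamily with indices in $B$.

A *sequence IIM* (SIIM) is an IIM that also receives a preamble. Machines are total. A machine that waits for a computation repeats its latest conjecture meanwhile.

**Definition:** Let $P$ be a finite set of positions. A *view* is a subset of $P$. A *type* on $P$ is a finite multiset $T=(B_1,\dots,B_t)$ of views. A *team of type $T$* consists of SIIMs $L_1,\dots,L_t$, where $L_p$ is given the programs at the positions in $B_p$.

**Definition:** Let $S\subseteq\mathcal R^n$, $i\in[n]$ and $P=[n]\setminus\{i\}$. A *lesson for $f$* at position $i$ is a family of programs $e=(e_a)_{a\in P}$ such that some tuple in $S$ has $f_i=f$ and $f_a=\varphi_{e_a}$ for all $a\in P$. Member $L_p$ *succeeds* on this lesson if it identifies $f$ with preamble $e|B_p$. A team *learns position $i$* if on every lesson for every $f$ some member succeeds. A type learns position $i$ if some team of that type does.

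As in [2], success is required for all tuples and all choices of programs.

**Definition:** A team $L_1,\dots,L_t$ *gains nothing* at position $i$ if there are IIMs $N_1,\dots,N_t$ with the following property. Every $f$ that occurs at position $i$ has a lesson on which, for each $p$, if $L_p$ succeeds then $N_p$ identifies $f$.

For such a team and such an $f$, if at least $m$ members succeed on every lesson for $f$, then at least $m$ of the $N_p$ identify $f$.

**Definition:** Write $T\le T'$ if the views of $T$ can be matched one-to-one with views of $T'$ that contain them. A *structure* on $P$ is a set of nonempty types that is closed upward under $\le$. A structure $W$ is *proper* if deleting an empty view from a type in $W$ always leaves a type in $W$.

**Example:** For nonempty $J\subseteq P$, the types having a view that contains $J$ form a proper structure. It expresses that $J$ is the set of prerequisites. Another proper structure consists of the types above $(\{1\},\{1\})$ or above $(\{2\},\{2\})$. It admits two learners with the same training, but excludes both $(\{1\},\{2\})$ and the single learner $(\{1,2\})$.

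We use Smith's team hierarchy theorem [21]: for each $Q\ge1$, some class of recursive functions is identified by a team of $Q$ IIMs and by no smaller team. In particular, no finite team of IIMs identifies $\mathcal R$.

It is convenient to describe learners by oracle algorithms. Let $\Phi_0,\Phi_1,\dots$ be the standard list of these, and let $f'=\{d\mid\Phi_d^f(d)\text{ halts}\}$. With oracle $f'$ one can decide, uniformly in $f$, whether a given search using values of $f$ will end. The recursion theorem [17] holds uniformly in the oracle: for every oracle algorithm $\Psi$ there is a $d$ with $\Phi_d^X(y)=\Psi^X(d,y)$ for all $X$ and $y$.

The first two parts of the next lemma are the limit lemma [20] in uniform form (see [4]). The third is the standard amalgamation of programs [7,10].

**LEMMA 1.**

(a) There is an algorithm that, given a SIIM $L$, a preamble $e$ and the oracle $f'$, halts exactly when $L$ converges on $e$ and $f$, and then outputs the limit.

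(b) For each oracle algorithm $\Psi$ there is a SIIM that, on $e$ and $f$, converges to $\Psi^{f'}(e)$ whenever that computation halts.

(c) There is an algorithm that, given a finite set $E$ and the oracle $f'$, always halts with a program $\mathrm{am}(E)$. If $E$ contains a program for $f$, then $\mathrm{am}(E)$ is a program for $f$.

*Proof:* For (a), ask for $s=0,1,\dots$ whether $L$ ever changes the conjecture it makes on the first $s$ values.

For (b), after seeing $s$ values, approximate $f'$ by the set of $d\le s$ for which $\Phi_d^f(d)$ halts within $s$ steps using only those values. Run $\Psi(e)$ for $s$ steps with this oracle and output the result, or $0$ if there is none. The approximations converge pointwise, and a halting computation asks only finitely many questions.

For (c), use $f'$ to discard each member of $E$ that halts with a wrong value on some argument. Output a program that dovetails the remaining ones and returns the first value found. ☒

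The next lemma lets us treat one position at a time, as Lemma 1 of [2] does.

**LEMMA 2.** For each $i\in I\subseteq[n]$, let $V_i\subseteq\mathcal R^n$ consist of tuples whose entries other than the $i$th are constant functions. Let $S=\bigcup_{i\in I}V_i$, and let $i\in I$. A nonempty type learns position $i$ of $S$ if and only if it learns position $i$ of $V_i$. If every recursive function occurs at position $i$ of $V_i$, then a team that gains nothing there also gains nothing at position $i$ of $S$.

*Proof:* Every lesson in $V_i$ is a lesson in $S$. This gives the last assertion and the "only if" direction.

Conversely, take a team that learns position $i$ of $V_i$. Let each member conjecture $\kappa(f(0))$ for as long as the target $f$ looks constant, and behave as before afterwards. Constant targets are then identified. A tuple of $S$ with a nonconstant $i$th entry belongs to $V_i$. ☒

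## III. Learning Pairs of Functions

We begin with a small case that shows one of the two ideas in the general proof. Let $S$ consist of the pairs $\langle c_{\langle d,j\rangle},f\rangle$ such that $f\in\mathcal R$ and at least one of $\Phi_d^{f'}(1,j)$ and $\Phi_d^{f'}(2,j)$ halts with a program for $f$.

**THEOREM 3.** Every recursive function occurs at position 2 of $S$. Two machines that see the preamble can learn that position. A single machine gains nothing there.

*Proof:* For the first assertion, let $\Phi_d$ output a fixed program for $f$. For the second, both machines recover $d$ and $j$ by running the preamble, and each follows one of the two computations by Lemma 1(b).

Now let $L$ be a single SIIM. By Lemma 1(a) and the recursion theorem, there is a $d$ such that for all $f$ and $j$,

$$\Phi_d^{f'}(1,j)=j,\qquad \Phi_d^{f'}(2,j)=\text{the limit of $L$ on $\kappa(\langle d,j+1\rangle)$ and $f$.}$$

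The second computation diverges if there is no limit. Let $N$ be $L$ with the fixed preamble $\kappa(\langle d,0\rangle)$.

Given $f\in\mathcal R$, take the least $j$ such that $\kappa(\langle d,j\rangle)$ is a lesson for $f$. One exists, since any program for $f$ qualifies as $j$. If $j=0$, then $L$ behaves on this lesson exactly as $N$ does. If $j>0$, then $L$ fails on it, for otherwise $j-1$ would also give a lesson. ☒

Infinite chains of programs, each referring to the next, go back to Case [5]. Here level $j$ in effect adds the function $\varphi_j$ to what level $j+1$ learns. Effective enlargements of learners by single functions are studied in [15].

## IV. Learning Sequences of Functions

Fix a proper structure $W$ on $[k]$. The target will be at position $k+1$. By Dickson's lemma [9], every subset of $\mathbb N^D$ has finitely many minimal elements. Hence the set $G$ of types in $W$ that are minimal under multiset inclusion is finite. Every type in $W$ contains a member of $G$. Since $W$ is proper, no member of $G$ has an empty view.

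A *slot* $q$ is a type in $G$ together with one occurrence of a view in it. That view is denoted $A_q$. Let $U(W)$ be the set of all tuples

$$\langle c_{\langle d,x_1\rangle},\dots,c_{\langle d,x_k\rangle},f\rangle,\qquad f\in\mathcal R,$$

such that every type in $G$ has a slot $q$ for which $\Phi_d^{f'}(q,x|A_q)$ halts with a program for $f$.

**LEMMA 4.** Every recursive function occurs at the last position of $U(W)$, and every type in $W$ learns that position.

*Proof:* For the first assertion, let $\Phi_d$ output a fixed program for $f$. For the second, it suffices to consider a type in $G$. Since $A_q\ne\emptyset$, the member in slot $q$ can obtain $d$ and $x|A_q$ by running its programs on $0$. It then follows $\Phi_d^{f'}(q,x|A_q)$ by Lemma 1(b). ☒

The proof of Theorem 3 had a spare slot for the answer of the next level. In general there is none, and the next level may produce several answers at unknown times. We will therefore keep many candidate lessons in reserve and offer a program on some of them. Once a member has responded, we change entries that this member cannot see. This frees the slots needed for another offer and leaves the member's response intact.

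The reserve is kept large by the following standard case of the product Ramsey theorem [13].

**LEMMA 5.** There is a recursive function $\rho$ with the following property for $D\ge0$ and $t,s\ge1$. If a product of $D$ sets, each of size at least $\rho(D,t,s)$, is colored with $t$ colors, then some product of $s$-element subsets is monochromatic.

*Proof:* The case $D=0$ is trivial. For $D>0$, cut the last factor down to $u=t(s-1)+1$ elements. Color each point in the product of the other factors by the list of its $u$ colors, and apply induction with $t^u$ colors. In the resulting common list, some color occurs $s$ times. ☒

Fix a type $T=(B_1,\dots,B_t)\notin W$ with $t\ge1$, and a number $R\ge1$. Put

$$s_R=2,\qquad s_\ell=\max\{s_{\ell+1},\ \rho(k(R-\ell),t,s_{\ell+1})\}\quad(1\le\ell<R).$$

We consider arrays $w=(w_{a,\ell})$ with rows $a\in[k]$ and columns $\ell\in[R]$. Row $w_a$ will be encoded at position $a$, and $w|B$ denotes the rows in $B$.

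**Definition:** A *run* maintains a box $X=\prod_{a,\ell}X_{a,\ell}$ of arrays, a set of *retired* members $p\in[t]$, and a set of *spent* slots. Initially every side $X_{a,\ell}$ is $[s_1]$, and nothing is retired or spent. Rounds $\ell=1,2,\dots$ are opened and closed in turn. A round may stay open forever, and round $R$ is never closed.

To *open* round $\ell$, let $z_{a,\ell}=\min X_{a,\ell}$ and

$$Y_\ell=\{w\in X\mid w_{a,\ell}=z_{a,\ell}\text{ for all }a\}.$$

*Call* the first unspent slot of each type in $G$, and *offer* a program $\pi_\ell$.

To *close* round $\ell$, first do one of the following.

- *Pass.* Put $B=\emptyset$.
- *Retire a member.* This requires a coloring $\chi$ of $Y_\ell$ by members that are not yet retired. By Lemma 5, shrink the sides in the columns after $\ell$ to size $s_{\ell+1}$ so that $\chi$ has a single value $p$ on the arrays of $Y_\ell$ that remain in the box. Retire $p$ and put $B=B_p$.

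In either case, replace $X_{a,\ell}$ by $\{z_{a,\ell}\}$ for $a\in B$. For $a\notin B$, replace it by a one-element subset other than $\{z_{a,\ell}\}$. Each slot $q$ called in this round with $A_q\subseteq B$ becomes spent.

When round $\ell$ opens, the sides in earlier columns are singletons and all other sides have at least $s_\ell\ge2$ elements. So the shrinking steps are possible, and $Y_\ell$ is finite and nonempty. We always take the first suitable choice, which makes the steps effective. The symbol $Y_\ell$ always means the set defined when the round was opened.

**Definition:** The *decoder* of a run takes a slot $q$ and rows $w|A_q$. It follows the run until the first round $\ell$ in which $q$ is called and $w_{a,\ell}=z_{a,\ell}$ for all $a\in A_q$. It then outputs $\pi_\ell$.

**LEMMA 6.** Every run has the following properties.

(a) Each type in $G$ always has an unspent slot, so the calls can be made.

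(b) If $q$ is called in round $\ell$ and $w\in Y_\ell$, then the decoder outputs $\pi_\ell$ on $(q,w|A_q)$.

(c) Suppose $p$ is retired in round $h$ by the coloring $\chi$, and $w\in Y_\ell$ for some $\ell>h$. Then there is a $v\in Y_h$ with $\chi(v)=p$ and $v|B_p=w|B_p$.

*Proof:* (a) A pass spends no slot, since every $A_q$ is nonempty. The retirement of $p$ spends at most one slot $q$ of a given $T_0\in G$, and then $A_q\subseteq B_p$. No member retires twice. If all slots of $T_0$ were spent, we would have $T_0\le T$, and hence $T\in W$.

(b) Round $\ell$ meets the decoder's condition. Suppose $q$ was also called in a round $h<\ell$. It was not spent then, so some $a\in A_q$ lay outside the set $B$ used to close round $h$. Therefore $w_{a,h}\ne z_{a,h}$, and the decoder does not stop at round $h$.

(c) Obtain $v$ from $w$ by replacing column $h$ with $(z_{a,h})_a$. Then $v\in Y_h$. Its later columns lie in the sides chosen when $p$ was retired, so $\chi(v)=p$. For $a\in B_p$ we already had $w_{a,h}=z_{a,h}$, so those rows are unchanged. ☒

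**THEOREM 7.** Every team whose type is not in $W$ gains nothing at the last position of $U(W)$.

*Proof:* Let $L_1,\dots,L_t$ have type $T=(B_1,\dots,B_t)\notin W$. The empty team is trivial, so assume $t\ge1$, and take $R=2t+1$. We describe an algorithm with oracle $f'$ and a parameter $d$. For $j\in\mathbb N$ and an array $w$, put

$$e(j,w)=\bigl(\kappa(\langle d,\langle j,w_a\rangle\rangle)\bigr)_{a\in[k]}.$$

Let $\lambda_p(j,w)$ be the limit of $L_p$ on $e(j,w)|B_p$ and $f$, if it exists. It depends on $w$ only through $w|B_p$. By Lemma 1(a), it can be computed from $f'$ by a search that halts exactly when it exists.

The algorithm dovetails runs $\mathcal P_0,\mathcal P_1,\dots$ in a fixed order that gives each infinitely many steps. Each run may *publish* finite sets of programs, and $\mathcal P_j$ reads those published by $\mathcal P_{j+1}$. Run $\mathcal P_j$ keeps a finite set $E$, initially $\{j\}$. It opens each round by offering $\mathrm{am}(E)$. In round $\ell$ it then searches for both of the following events, and acts on the first one found.

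1. *$\mathcal P_{j+1}$ has made a publication that $\mathcal P_j$ has not read.* Read it, add its elements to $E$, and close the round by passing.
2. *For every $w\in Y_\ell$ there is an unretired $p$ for which $\lambda_p(j,w)$ exists.* Let $\chi(w)$ be the first such $p$ found. Close the round by using $\chi$ to retire a member $p$. Publish, under the name $p$, the set
$$\{\lambda_p(j,v)\mid v\in Y_\ell,\ \chi(v)=p\}.$$

After closing a round, $\mathcal P_j$ opens the next.

Each run retires at most $t$ members, so it publishes at most $t$ times. Consequently each run also passes at most $t$ times. At most $2t$ rounds are closed, as the choice of $R$ requires. Every $\mathcal P_j$ therefore has a *last round*, which is opened and never closed.

By the recursion theorem, fix $d$ so that, for all $f$, the computation

$$\Phi_d^{f'}\bigl(q,(\langle j,w_a\rangle)_{a\in A_q}\bigr)$$

carries out this algorithm with parameter $d$ and applies the decoder of $\mathcal P_j$ to $(q,w|A_q)$. This $d$ does not depend on $f$. Let $N_p$ be the IIM that Lemma 1(b) gives for the following oracle algorithm: wait until $\mathcal P_0$ publishes a set $F$ under the name $p$, and output $\mathrm{am}(F)$.

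Fix $f\in\mathcal R$. Neither event ever occurs in the last round $\ell$ of $\mathcal P_j$. Since event 1 does not occur, the set $E$ used in that round is

$$E_j=\{j\}\cup\{\text{all programs ever published by }\mathcal P_{j+1}\}.$$

Since event 2 does not occur and $Y_\ell$ is finite, there is a $w^j\in Y_\ell$ such that $\lambda_p(j,w^j)$ exists for no unretired $p$. We need two facts about this array.

(i) *If $E_j$ contains a program for $f$, then $e(j,w^j)$ is a lesson for $f$.* In this case the last offer $\mathrm{am}(E_j)$ is a program for $f$. By Lemma 6(b), the decoder returns it on the called slot of every type in $G$. This is the condition defining $U(W)$.

(ii) *If $L_p$ identifies $f$ with preamble $e(j,w^j)|B_p$, then $\mathcal P_j$ publishes under the name $p$ a set containing a program for $f$.* Here $\lambda_p(j,w^j)$ exists, so $p$ was retired in an earlier round. The array $v$ given by Lemma 6(c) satisfies $\lambda_p(j,v)=\lambda_p(j,w^j)$, and this value was published.

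Now take the least $j$ such that $E_j$ contains a program for $f$. It exists because $j\in E_j$ for every $j$. By (i), $e(j,w^j)$ is a lesson for $f$.

If $j>0$, no member succeeds on this lesson, since by (ii) a success would put a program for $f$ into $E_{j-1}$. If $j=0$ and $L_p$ succeeds, then $N_p$ identifies $f$ by (ii) and Lemma 1(c). In both cases the lesson is as required. ☒

We can now prove the main theorem.

**THEOREM 8.** Let $\emptyset\ne I\subseteq[n]$, and for each $i\in I$ let $W_i$ be a set of types on $[n]\setminus\{i\}$. Every $W_i$ is a proper structure if and only if there is a set $S\subseteq\mathcal R^n$ such that, for each $i\in I$:

(a) every recursive function occurs at position $i$;

(b) every type in $W_i$ learns position $i$;

(c) every team whose type is not in $W_i$ gains nothing at position $i$.

When $S$ exists, it can be chosen with only constant functions at the positions outside $I$.

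*Proof:* Suppose the $W_i$ are proper structures. Let $V_i$ be $U(W_i)$, with the positions renamed so that the target is at $i$. By Lemma 2, Lemma 4 and Theorem 7, the set $S=\bigcup_{i\in I}V_i$ has all the stated properties.

Conversely, assume (a)–(c). A team that learned position $i$ and gained nothing would yield a finite team of IIMs for $\mathcal R$. So $W_i$ is exactly the set of types that learn position $i$. This set omits the empty type. It is closed upward because extra programs and extra members do no harm.

Suppose $T\notin W_i$, but some team of type $T$ learns position $i$ when joined by a member $M$ with empty view. Take the IIMs $N_p$ that (c) gives for the team of type $T$. Together with $M$ they identify $\mathcal R$, a contradiction. Hence $W_i$ is proper. ☒

**COROLLARY 9.** For every $n\ge2$ there is an $S\in\mathrm{S}^n\mathrm{EX}$ such that, for each $i\ge2$, every recursive function occurs at position $i$, and every finite team in which no member sees all of $1,\dots,i-1$ gains nothing there. In particular, no such team learns position $i$.

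*Proof:* Apply Theorem 8 with $I=\{2,\dots,n\}$, letting $W_i$ consist of the types with a view containing $[i-1]$. The first function is constant, so it can be identified without help. The learners for the different positions combine into one SIIM, which tells the position from the length of its preamble. ☒

## V. Team Learning

Suppose we ask only which types succeed, without requiring all of $\mathcal R$ to occur. Then properness can be dropped, and monotonicity is the only constraint.

**THEOREM 10.** For each $i\in[n]$, let $W_i$ be a set of types on $[n]\setminus\{i\}$. Every $W_i$ is a structure if and only if there is a nonempty $S\subseteq\mathcal R^n$ such that, for every $i$, the types that learn position $i$ are exactly those in $W_i$.

*Proof:* As before, the types that learn a position of a nonempty set form a structure.

For the other direction, fix $i$ and introduce a new position $0$. Let $T^+$ be obtained from $T$ by adding $0$ to every view, and let $W^+$ be the upward closure of $\{T^+\mid T\in W_i\}$. All views of $T^+$ are nonempty, so $W^+$ is proper. Also, $T^+\in W^+$ if and only if $T\in W_i$. By Lemma 4, Theorem 7 and Smith's theorem, $T^+$ learns the target position of $U(W^+)$ if and only if $T\in W_i$.

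Form $V_i$ from $U(W^+)$ by deleting from each tuple the entry $c_x$ at position $0$, and replacing the target $f$ by the function $g$ with values $x,f(0),f(1),\dots$. From the graph of $g$ a machine obtains $\kappa(x)$ and the graph of $f$. From any program for $c_x$ and the graph of $f$ it obtains the graph of $g$. Given $x$, programs for $f$ and $g$ can be translated effectively in both directions. Hence $T$ learns position $i$ of $V_i$ if and only if $T^+$ learns the target position of $U(W^+)$. Now apply Lemma 2 with $I=[n]$. ☒

For example, assign any set $J_i\subseteq[n]\setminus\{i\}$ of prerequisites to each position $i$. Then there is a set in which a team can learn $f_i$ exactly when some member sees all of $J_i$. This covers every finite acyclic dependency structure.

The learners of Lemma 4 may change their minds many times. The next theorem shows that for the last position in Corollary 9, with $n\ge3$, no recursive bound is possible. It extends the observation in [2, Section V] that the largest program in a preamble bounds the others, and it uses the method of Freivalds and Wiehagen [10].

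**THEOREM 11.** Let $k\ge1$ and $S\subseteq\mathcal R^{k+1}$. Suppose a SIIM $M$ succeeds on every lesson $e$ at the last position with at most $h(e)$ mind changes, where $h$ is recursive. Then every type whose views cover $[k]$ learns that position.

*Proof:* A member with a nonempty view takes the largest program $b$ that it sees. For each $e'\in\{0,\dots,b\}^k$, it considers $M$ with preamble $e'$, frozen after $h(e')$ mind changes. All these machines converge. By Lemma 1, the member can converge to the amalgam of their limits. For a member who sees the largest entry of the actual lesson $e$, the family $e$ is among the $e'$. That member succeeds. ☒

We turn to the constants in Theorem 5 of [2]. Let $k=n-1\ge1$, and let $g_1,\dots,g_k$ be positive integers with product $Q$. Take a class $\mathcal C$ that is identified by a team of $Q$ IIMs $M_x$, indexed by $x\in\prod_a[g_a]$, and by no smaller team. The set used in [2] is

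$$\hat S=\{\langle c_{x_1},\dots,c_{x_k},f\rangle\mid f\in\mathcal C\text{ and $M_x$ is the first member that identifies }f\}.$$

It is called *super nonredundant* if no team of $k$ machines with incomplete views learns its last position. The question in [2] is how small the $g_a$ can be.

This is a hat guessing problem. The counting half below is the argument of [2]. The other half is the known winning strategy on complete graphs [18, Theorem 2.1], in its version with several guesses [3].

**THEOREM 12.** Consider the type in which, for each $a\in[k]$, there are $t_a$ members with view $[k]\setminus\{a\}$. It learns the last position of $\hat S$ if and only if $\sum_a t_a/g_a\ge1$. Consequently, $\hat S$ is super nonredundant if and only if $g_a\ge n$ for every $a$.

*Proof:* Given a successful team, fix the preamble of each member in all possible ways, using the programs $\kappa(x_b)$. This yields $\sum_a t_aQ/g_a$ IIMs that together identify $\mathcal C$. Hence $\sum_a t_a/g_a\ge1$.

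Conversely, if this inequality holds, cover the circle $\mathbb R/\mathbb Z$ by half-open arcs $H_a$ of lengths $\min(1,t_a/g_a)$. Put $\theta(x)=\sum_a x_a/g_a \bmod 1$. When all coordinates except $x_a$ are fixed, at most $t_a$ values of $x_a$ put $\theta(x)$ in $H_a$. The members who miss $a$ try these values, one each, and simulate the corresponding $M_x$. The true $\theta(x)$ lies in some arc, so some member succeeds.

Every incomplete view can be enlarged to one that misses a single position. Subject to $\sum_a t_a=k$, the largest value of $\sum_a t_a/g_a$ is $k/\min_a g_a$. This is less than $1$ exactly when every $g_a\ge k+1=n$. ☒

The choice $g_a=2^a$ in [2] handles the case calculated there, in which different members miss different programs. It fails against two members who both miss the first program. The choice $g_a=n$ repairs that proof and is the smallest that does.

## VI. Parallel Learning

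A parallel machine reads the graphs of several functions and must identify all of them. The sets of $m$-tuples learnable in this way form $\mathrm P^m\mathrm{EX}$. An *$m$-projection* of a set of $n$-tuples is its restriction to $m$ fixed positions. Theorem 7 of [2] gives a set whose $m$-projections are learnable and whose $(m-1)$-projections are not. Our views need not consist of earlier positions, so Theorem 8 strengthens this result too.

**COROLLARY 13.** Let $2\le m\le n$. There is an $S\subseteq\mathcal R^n$ such that every $m$-projection is in $\mathrm P^m\mathrm{EX}$ and every recursive function occurs at every position. Moreover, for every $i$, any finite team whose members each receive the graph of $f_i$, and graphs or programs for at most $m-2$ other positions, gains nothing at position $i$.

*Proof:* Take the set constructed in Theorem 8 for $I=[n]$, where $W_i$ consists of the types with a view of size at least $m-1$. Graphs can be generated from programs, so the last assertion follows from part (c).

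Now let $D$ be a set of $m$ positions, and let $i\in D$. The parallel machine conjectures $\kappa(f_i(0))$ for $f_i$ while that function looks constant. Afterwards it follows the learner with view $D\setminus\{i\}$, supplying the programs $\kappa(f_a(0))$. If $f_i$ is not constant, then all other entries of the tuple are constant, so these programs are correct. ☒

## VII. Anomalies and Open Problems

A machine $\mathrm{BC}^r$-*identifies* $f$ if almost all of its conjectures compute $f$ with at most $r$ errors, where divergence counts as an error. The conjectures need not converge. It $\mathrm{EX}^*$-*identifies* $f$ if it converges to a program with finitely many errors [7].

Neither relaxation rescues a team outside $W$. The proof combines the runs of Section IV with a diagonalization of the kind used for BC learners and teams in [7,8].

**THEOREM 14.** Let $W$ be a proper structure on $[k]$, let $T\notin W$, and let $r\in\mathbb N$. For every team of type $T$, there are a $\{0,1\}$-valued recursive $f$ and a lesson for $f$ in $U(W)$ on which no member $\mathrm{BC}^r$-identifies $f$. The same holds for $\mathrm{EX}^*$.

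*Proof:* Patching each conjecture with the data seen so far turns $\mathrm{EX}^*$-identification into $\mathrm{BC}^0$-identification. So it suffices to treat $\mathrm{BC}^r$.

We may assume $t\ge1$. Take $R=t+1$ and a parameter $d$. All strings below are binary, and $\subseteq$ is the prefix order. Let $L_p(w,\tau)$ be the conjecture of $L_p$ on the string $\tau$ with preamble $(\kappa(\langle d,w_a\rangle))_{a\in B_p}$.

Call $(p,w)$ *silent above $\sigma$* if, for every $\tau\supseteq\sigma$, the program $L_p(w,\tau)$ halts on at most $r$ arguments $x\ge|\tau|$. This property is decidable from the halting problem. It depends on $w$ only through $w|B_p$, and it persists when $\sigma$ is extended.

Say that $\eta$ *refutes $(p,w)$ above $\sigma$* if, for some $\tau$ with $\sigma\subseteq\tau\subseteq\eta$, the program $L_p(w,\tau)$ halts with a value different from $\eta(x)$ on more than $r$ arguments $x<|\eta|$. This property is recursively enumerable, and it persists when $\eta$ is extended or $\sigma$ is shortened. If $(p,w)$ is not silent above $\sigma$, then some string refutes it above $\sigma$: extend a witnessing $\tau$ so as to disagree with $r+1$ of the computed values.

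We define one run. It keeps a string $\sigma$, initially empty. In round $\ell$ it offers a program $\pi_\ell$ that computes the union of a chain $\sigma_0=\sigma,\sigma_1,\dots$. To obtain $\sigma_{u+1}$, the program searches for a proper extension of $\sigma_u$ and an array $w\in Y_\ell$ such that the extension refutes $(p,w)$ above $\sigma_u$ for every unretired $p$. The run follows this construction, asking the halting problem whether each search will end.

Suppose the search from $\sigma_u$ does not end. Then, for every $w\in Y_\ell$ and every $\eta\supseteq\sigma_u$, there is an unretired $p$ such that $(p,w)$ is silent above some extension of $\eta$. Otherwise we could extend $\eta$ repeatedly to refute the unretired members one after another, and the search would end.

Treating the finitely many $w\in Y_\ell$ in turn, we obtain a string $\sigma^*\supseteq\sigma_u$ and a coloring $\chi$ of $Y_\ell$ by unretired members such that every $(\chi(w),w)$ is silent above $\sigma^*$. The run finds such a pair by using the halting problem. It closes the round by using $\chi$ to retire a member, sets $\sigma=\sigma^*$, and opens the next round.

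The run needs only the halting problem, which one fixed algorithm decides from $g'$ for every function $g$. By the recursion theorem, choose $d$ so that $\Phi_d^{g'}$ is the decoder of this run for every $g$.

At most $t$ rounds are closed. In the last round $\ell$ every search ends, so $\pi_\ell$ computes a total $\{0,1\}$-valued function $f$. Some $w\in Y_\ell$ is found in infinitely many of these searches. By Lemma 6(b), $(\kappa(\langle d,w_a\rangle))_{a\in[k]}$ is a lesson for $f$.

On this lesson, each unretired member makes conjectures with more than $r$ errors on arbitrarily long prefixes of $f$. If $p$ is retired, then by Lemma 6(c) the pair $(p,w)$ is silent above a prefix of $f$. Almost all conjectures of $L_p$ then have finite domain. So every member fails. ☒

The constructions in Theorems 8 and 10 only add lessons and shift targets, and the shift does not increase the number of errors. Thus, for the sets built there, types outside $W_i$ fail to learn position $i$ even under $\mathrm{BC}^r$ or $\mathrm{EX}^*$. This cannot be extended to BC learning with an arbitrary finite number of errors in each conjecture. By a theorem of Harrington (see [7]), one IIM learns all of $\mathcal R$ in that sense.

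Two questions remain. Theorem 14 shows that teams outside $W$ fail under $\mathrm{BC}^r$, but not that they gain nothing under that criterion. Can one set have the properties in Corollary 9 for ordinary identification and for $\mathrm{BC}^0$ at the same time? And how much of Theorem 8 survives under the robustness requirements of [6]?

## VIII. Conclusions

The theorems of [2] show that each part of a training sequence can be necessary. We have shown that each part can be necessary for the others to be of any use. A single machine with the full preamble learns every recursive function, while any number of machines with incomplete preambles learn only what equally many untrained machines learn. The line between the teams that learn everything and those that gain nothing can be drawn anywhere, subject to two conditions: more members or more information never hurt, and a member with no preamble is never decisive.
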